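# Maximizing Submodular Functions over Hierarchies Subject to Matroid and Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kulik, Shachnai and Tamir obtained the ratio $1-e^{-1}-\varepsilon$ for two problems with a constant number of linear constraints. In the first, the objective is submodular. In the second it is linear, but an element can be used only after a set containing it has been opened. We determine the approximability of their common generalization, with any fixed number of opening stages.

The elements form a rooted tree of depth $r$, and an element can be selected only together with its parent. The selected children of each node must be independent in a matroid attached to that node, and the whole selection must respect $d$ budgets. The objective is non-decreasing and submodular. Let
$$\alpha_0=1,\qquad \alpha_r=1-e^{-\alpha_{r-1}}.$$
For fixed $d$ and $\varepsilon>0$ we give a randomized $(1-\varepsilon)\alpha_r$-approximation algorithm. Its running time is a polynomial whose degree does not depend on $r$. For fixed $r$, the same ratio is attainable even if every node has $d$ budgets of its own. For every fixed $r$ the constant $\alpha_r$ is optimal, both in the value oracle model and, unless P = NP, for explicit weighted coverage functions.

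## 1 Introduction

For a set function $f$ on a universe $U$, write $f_K(Y)=f(K\cup Y)-f(K)$. The function is *non-decreasing and submodular* if
$$f_K(Y)\ \ge\ f_{K'}(Y)\ \ge\ 0\qquad\text{for all } K\subseteq K'\subseteq U,\ Y\subseteq U .$$
Throughout, $f$ is such a function, given by a value oracle, and $f(\emptyset)=0$.

When elements are selected directly, the approximation threshold under the basic constraints is $1-e^{-1}$. This ratio is attained for a cardinality constraint [19], a knapsack constraint [21] and a matroid [2]. It is attained up to $\varepsilon$ for $d=O(1)$ linear constraints [17], even together with a matroid [7]. Feige [8] showed that it cannot be improved.

Less is known when an element becomes available only after another one has been selected. Kulik, Shachnai and Tamir [17] studied one such problem, *maximum coverage with multiple packing constraints* (MCMP). There one opens $k$ sets, and packs a maximum-weight collection of their elements into a $d$-dimensional bin. They observed that for $d\ge2$ the value of the best packing, even a fractional one, is not submodular in the opened sets. Nevertheless they obtained the ratio $1-e^{-1}-\varepsilon$. Their two results raise the question of what happens when the packed elements have a submodular value, and when the sets are in turn grouped into larger units that must be opened.

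For two levels and one budget, Rubinstein, Seeman and Singer [20] proved that it is NP-hard to beat $\alpha_2$, and Cellinese et al. [4] achieved $\alpha_2/2-\varepsilon$. For deeper trees with one cost function, recursive greedy methods [3, 6, 13] lose a factor proportional to the depth of the recursion, and take time exponential in it. A recent algorithm of Belgi and Nutov [1] for submodular orienteering gives the ratio $\Omega(1/\log n)$ in polynomial time on any tree with one budget. These results do not identify the best constant for a given depth, and they do not treat matroids.

We study the following problem, *hierarchical maximization under linear constraints* (HLC). The universe $U$ consists of the $n$ non-root nodes of a tree with root $\rho$. Each internal node $v$, including $\rho$, has a matroid $M_v$ on its set of children $\mathrm{ch}(v)$, given by an independence oracle. Each $v\in U$ has a cost $\bar c(v)\in\mathbb R_+^d$, and there is a budget $\bar L$. A set $S\subseteq U$ is *feasible* if

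- it is *closed*, meaning that the parent of each node of $S$ lies in $S\cup\{\rho\}$;
- $S\cap \mathrm{ch}(v)$ is independent in $M_v$ for every internal node $v$;
- $\bar c(S)\le\bar L$.

The goal is to maximize $f(S)$ over feasible sets.

Some levels cause no loss. An internal node $v\neq\rho$ is *additive* if
$$f_K\Big(\bigcup_{w\in I}Y_w\Big)=\sum_{w\in I}f_K(Y_w)$$
for every $K\subseteq U$, every independent $I\subseteq\mathrm{ch}(v)$, and all sets $Y_w$ contained in the subtrees of the nodes $w\in I$. For example, a node whose matroid has rank one is additive. The input may *mark* any additive nodes. The *depth* $r$ is the largest number of unmarked internal nodes, including $\rho$, on a root-to-leaf path. Without marks this is the usual depth.

### 1.1 Our Results

The threshold for depth $r$ is $\alpha_r$. The first values are
$$\alpha_1\approx0.632,\qquad\alpha_2\approx0.469,\qquad\alpha_3\approx0.374,\qquad\alpha_4\approx0.312,$$
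and $\alpha_r=(2+o(1))/r$.

In Section 2 we give a randomized $(1-\varepsilon)\alpha_r$-approximation algorithm for HLC with running time $n^{O(d^5/\varepsilon^6)}$. The depth is part of the input and may be arbitrary.

In Section 3 we allow every node to impose $d$ linear constraints on its own subtree, so the total number of constraints is unbounded. For fixed $r$, $d$ and $\varepsilon$, and with no marks, we obtain the same ratio in polynomial time.

In Section 4 we show that, for fixed $r$, the ratio $(1+\varepsilon)\alpha_r$ requires $\exp(\Omega(n^{1/r}))$ value queries. It is also NP-hard to attain for weighted coverage functions. Both bounds hold with one budget and no matroids, and with uniform matroids and no budget. We also show that the matroids must be local: at depth two, a partition matroid that cuts across subtrees makes it NP-hard to beat $\alpha_3$.

MCMP is the case in which the root has a uniform matroid on the sets, and each set has a leaf for each of its elements. The set nodes are additive, so $r=1$. Thus both problems of [17] have depth one, which explains their common ratio. With a submodular value on the elements the depth becomes two, and the threshold is exactly $\alpha_2$. The algorithm also closes the factor-two gap in [4].

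**Technical Contribution:** It is known that continuous greedy turns a $\beta$-approximate selection step into the ratio $1-e^{-\beta}$ (see, e.g., [2]). Using this recursively multiplies the running time by a polynomial at each level. Instead, we let all nodes learn simultaneously. Each node runs gradient ascent over its own matroid polytope, and one random experiment supplies all the gradients. Lemma 2.4 shows that the gap to $\alpha_r$ is at most the *sum* of the local regrets. The budgets are then handled by an enumeration whose size is independent of the depth.

Several ingredients come from earlier work:

- Guarantees for a submodular function minus a linear one are due to Sviridenko, Vondrák and Ward [22]. The exponential weights follow Filmus and Ward [11] and Feldman [10].
- Splitting regret over a tree follows counterfactual regret minimization [24]. Top-down sampling follows Garg, Konjevod and Ravi [12].
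- Prices are updated inside continuous greedy in the spirit of [5]. The enumeration and the treatment of overfull solutions adapt [17].
- The lower bounds combine the hidden-set method of [18] and Feige's instances with recursive composition, which was used for related problems in [14, 16, 20].

## 2 Maximizing Submodular Functions over a Hierarchy

### 2.1 Preliminaries

Let $U_v$ consist of $v$ and its descendants, and let $S_v=S\cap U_v$. A *block at $v$* is a set $T\subseteq U_v$ that satisfies the matroid constraints of the nodes in $U_v$, and contains the parent of each of its nodes other than $v$. The empty set is a block.

For $a\in[0,1]$ we have $1-e^{-a}\ge a/(1+a)$ and $1-e^{-a}\ge(1-e^{-1})a$. Hence
$$\alpha_r\ge \frac1{r+1},\qquad \alpha_r\ge(1-e^{-1})\,\alpha_{r-1}. \tag{2.1}$$

The *multilinear extension* of a set function at a vector $x$ is its expected value on a set that contains each $w$ independently with probability $x_w$. For a submodular function it is concave along non-negative directions. We use two standard tools.

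**Rounding [7].** Given $x$ in the independence polytope of a matroid, one can sample in polynomial time an independent set $R$ with the following properties. We have $\Pr(w\in R)=x_w$, and $\Pr(w,w'\in R)\le x_wx_{w'}$ for $w\ne w'$. For every submodular $G$, $E[G(R)]$ is at least the multilinear extension of $G$ at $x$.

**Gradient ascent [23].** Let $P$ be compact and convex, let $x^1\in P$, and let $x^{s+1}$ be the Euclidean projection of $x^s+\eta u^s$ onto $P$. For any vectors $u^s$ and any $z\in P$,
$$\sum_{s=1}^N (z-x^s)\cdot u^s\le \frac{\|z-x^1\|^2}{2\eta}+\frac\eta2\sum_{s=1}^N\|u^s\|^2. \tag{2.2}$$

Projection onto a matroid polytope takes polynomial time. Exponentials and projections are needed only to inverse-polynomial accuracy, and we treat them as exact. "With high probability" means with any prescribed inverse-polynomial probability of failure.

A *$\beta$-pricing oracle at $v$* receives a non-negative combination $g$ of polynomially many functions $f_K$, node prices $\kappa\ge0$, and $\xi>0$. In time polynomial in $n$ and $1/\xi$, it returns a block $T$ at $v$ with $g(T)\ge\kappa(T)$. With probability at least $1-\xi$, this block satisfies
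$$g(T)-\kappa(T)\ \ge\ \beta\, g(\mathcal O)-\kappa(\mathcal O)-\xi\, g(U)\qquad\text{for every block $\mathcal O$ at $v$.}$$

Assume $d\ge1$ and $\varepsilon\le1/20$, and put
$$\delta=\frac{\varepsilon^4}{8d^3},\qquad \gamma=\frac{\varepsilon\delta}{6d},\qquad \theta=\theta(\varepsilon,d)=\frac{\varepsilon\gamma}{d}.$$
When all budgets equal $1$, the *size* of $S$ is $\sigma(S)=\sum_{i=1}^d c_i(S)$. Such an instance is *light* if every path from the root has size at most $\gamma$.

**Overview.** We guess the top part of an optimal solution, which leaves a light instance (Section 2.2). On a light instance, $\beta$-pricing oracles at the children of the root yield the ratio $1-e^{-\beta}$ (Section 2.3). Finally, we construct these oracles with $\beta=\alpha_{r-1}$ (Section 2.4).

### 2.2 Enumeration

For a feasible set $H$, the *residual instance* $I_H$ is defined as follows. Contract $H$ into the root, and give the new root the direct sum of the contracted matroids $M_v/(H\cap\mathrm{ch}(v))$ over the internal nodes $v\in H\cup\{\rho\}$. The objective is $f_H$ and the budget is $\bar L-\bar c(H)$.

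If a budget is now zero, delete the nodes that have positive cost in it, and reset it to $1$. Scale the other budgets to $1$. Finally, delete every node whose path from the root has size above $\gamma$. Deleting a node always deletes its descendants. The instance $I_H$ is light, and adding $H$ to any of its feasible sets gives a feasible set of the original instance.

**Approximation Algorithm for HLC ($\mathcal A_{HLC}$)**

1. Delete every node whose path from the root is infeasible.
2. For each feasible union $H$ of at most $1/\theta$ paths from the root, and each $V=2^{-j}f(U)$ with $0\le j\le\lceil\log_2 n\rceil$, run the procedure of Section 2.3 on $(I_H,V)$ with $\beta=\alpha_{r-1}$. Add $H$ to its output.
3. Return the best set found.

**Theorem 2.1.** *Algorithm $\mathcal A_{HLC}$ runs in time $n^{O(d^5/\varepsilon^6)}$ and returns a feasible set. With high probability, its value is at least $(1-20\varepsilon)\,\alpha_r\,\mathrm{OPT}$.*

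*Proof.* After Step 1 every node lies in a feasible set, so $\mathrm{OPT}\le f(U)\le n\,\mathrm{OPT}$. Consider a guess with $\mathrm{OPT}\le V\le2\,\mathrm{OPT}$.

List an optimal solution $\mathcal O^*$ in preorder, and let $p(v)$ be the marginal value of $v$ over its predecessors. Then $p(\mathcal O^*)=\mathrm{OPT}$. Let
$$H=\{v\in\mathcal O^*:\ p(\mathcal O^*_v)>\theta\,\mathrm{OPT}\}.$$
This set is closed and has at most $1/\theta$ leaves, so Step 2 considers it.

The set $\mathcal O^*\setminus H$ splits into maximal subtrees $B_1,B_2,\dots$, listed in preorder. For any set $Q$, put $a_j=f_{Q\cup H\cup B_1\cup\dots\cup B_{j-1}}(B_j)$. By submodularity and monotonicity,
$$a_j\le p(B_j)\le\theta\,\mathrm{OPT}\le\gamma V,\qquad a_j\le f_{Q\cup H}(B_j),\qquad \sum_j a_j\ge \mathrm{OPT}-f(Q\cup H).$$

In the scaling of $I_H$, the sizes of the $B_j$ sum to at most $d$. Discard those of size above $\gamma$. There are at most $d/\gamma$ of them, so their terms $a_j$ sum to at most $\varepsilon\,\mathrm{OPT}$. The others form a feasible set of $I_H$, and for every $Q$,
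$$\sum_{j\text{ kept}}\min\{\gamma V,\ f_{Q\cup H}(B_j)\}\ \ge\ W-f_H(Q),\qquad\text{where } W=(1-\varepsilon)\mathrm{OPT}-f(H).$$
This is condition (2.3) below for $I_H$.

A downward path from a child of the new root has at most $r-1$ unmarked internal nodes. Theorem 2.3 therefore supplies $\alpha_{r-1}$-pricing oracles. By Theorem 2.2 and (2.1), the value obtained is at least
$$f(H)+\alpha_rW-6\varepsilon\alpha_{r-1}V\ \ge\ (1-20\varepsilon)\,\alpha_r\,\mathrm{OPT}.$$
There are $n^{O(1/\theta)}$ iterations. Each takes polynomial time, because $\alpha_{r-1}\ge1/n$. □

### 2.3 The Procedure for Light Instances

The procedure collects *items*. An item is a block at a child of the root, and blocks chosen in different steps count as different items. A family of items is *independent* if they lie at distinct children that form an independent set of $M_\rho$. This defines a matroid. The value of a family is the value of its union, and this is a non-decreasing submodular function of the family.

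Put
$$\Lambda=\beta V,\qquad \mu=\frac{\varepsilon\Lambda}d,\qquad N=\Big\lceil \frac{2dn^3}{\varepsilon^2\beta}\Big\rceil,\qquad \omega_t=\Big(1-\frac\beta N\Big)^{N-t}.$$
Step $t$ chooses an independent family $I_t$. Let $Q_t$ be the union of a random family that contains each item of $I_0,\dots,I_{t-1}$ independently with probability $1/N$. Let
$$F_t=E[f(Q_t)],\qquad g_t(Y)=\omega_{t+1}\,E[f_{Q_t}(Y)].$$

**Procedure for a Light Instance**

1. Set $\lambda_0=\bar0\in\mathbb R^d$. For $t=0,\dots,N-1$:

   (a) Estimate $g_t$ by an average $g$ over samples of $Q_t$.

   (b) At each child $w$ of the root, call the pricing oracle with $g$ and $\kappa=\lambda_t\cdot\bar c+\mu\sigma$. If the answer has size above $\delta$, shrink it by Lemma 2.1. Call the result $B_w$.

   (c) Let $I_t$ be an independent family of these items that maximizes the total weight $g(B_w)-\lambda_t\cdot\bar c(B_w)$.

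   (d) Let $\lambda_{t+1}$ be the projection of $\lambda_t+\frac{\Lambda}{n\sqrt{dN}}(\bar c(I_t)-\bar1)$ onto $[0,\Lambda]^d$.

2. Let $s=\max\{1,\ \max_i\frac1N\sum_tc_i(I_t)\}$. Let $y$ give every chosen item the value $(1-\varepsilon)/(sN)$.
3. Round $y$ to an independent family $R$. If $R$ exceeds a budget, split it by Next Fit into groups of size at most $1$, and keep the best group. Repeat this step polynomially many times and return the best result.

**Theorem 2.2.** *Suppose a light instance has $\beta$-pricing oracles, $0<\beta\le 1$, at the children of the root. Suppose also that $f(U)\le nV$, that $W\le V$, and that some feasible $\mathcal O$ satisfies*
$$\sum_{w\in\mathrm{ch}(\rho)}\min\{\gamma V,\ f_Q(\mathcal O_w)\}\ \ge\ W-f(Q)\qquad\text{for all }Q\subseteq U. \tag{2.3}$$
*Then the procedure returns a feasible set, whose value is at least $(1-e^{-\beta})W-6\varepsilon\beta V$ with high probability. It runs in time polynomial in $n$, $d$, $1/\varepsilon$ and $1/\beta$.*

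We may assume $W\ge0$. Write $A=(1-e^{-\beta})W$, and note that $A\le\Lambda$.

**Lemma 2.1.** *Let $\lambda\in[0,\Lambda]^d$, and let $T$ be a block with $\sigma(T)>\delta$ and $g(T)\ge\lambda\cdot\bar c(T)+\mu\sigma(T)$. One can find in polynomial time a block $B\subseteq T$ with $\sigma(B)\le\delta$ and $g(B)-\lambda\cdot\bar c(B)\ge\gamma\Lambda$.*

*Proof.* Cut the preorder list of $T$ into intervals, ending each one as soon as its size reaches $\delta/2$. The number of intervals is $q\le2\sigma(T)/\delta+1\le3\sigma(T)/\delta$.

Add to each interval the ancestors, within $T$, of its first node. Since the list is a preorder, the result is a block. Its size is at most $\delta/2+2\gamma\le\delta$. The added nodes raise $\lambda\cdot\bar c$ by at most $\gamma\Lambda$.

By subadditivity of $g$, the sum of $g-\lambda\cdot\bar c$ over the $q$ blocks is at least
$$\mu\sigma(T)-q\gamma\Lambda\ \ge\ q\,(\mu\delta/3-\gamma\Lambda)\ =\ q\gamma\Lambda.$$
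Take the best of them. □

**Lemma 2.2.** *With high probability, the multilinear extension at $y$ is at least $A-4\varepsilon\Lambda$.*

*Proof.* By Hoeffding's inequality [15] and a union bound over the $2^n$ sets, polynomially many samples give $|g-g_t|\le\varepsilon\Lambda/(6n)$ on all sets. Choose $\xi$ so that the additive error of each oracle call is also at most $\varepsilon\Lambda/(6n)$. With high probability all these bounds hold.

Fix $t$, and let $a_w=E[\min\{\gamma V,f_{Q_t}(\mathcal O_w)\}]$. Then $g_t(\mathcal O_w)\ge\omega_{t+1}a_w$ and $\gamma\Lambda\ge\beta\omega_{t+1}a_w$. So, whether or not it was shrunk, $B_w$ has weight at least
$$\beta\omega_{t+1}a_w-\kappa(\mathcal O_w)-\varepsilon\Lambda/(3n).$$
The set $\mathcal O\cap\mathrm{ch}(\rho)$ is independent, and $\kappa(\mathcal O)\le\lambda_t\cdot\bar1+\varepsilon\Lambda$. By (2.3), $\sum_wa_w\ge W-F_t$. The choice of $I_t$ therefore gives
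$$\sum_{B\in I_t}g_t(B)\ \ge\ \beta\omega_{t+1}(W-F_t)+\lambda_t\cdot(\bar c(I_t)-\bar1)-\tfrac32\varepsilon\Lambda .$$

A given item of $I_t$ is the only one sampled from $I_t$ with probability at least $(1-n/N)/N$. Hence
$$F_{t+1}-F_t\ \ge\ \frac1N\sum_{B\in I_t}E[f_{Q_t}(B)]-\frac{n^3V}{N^2}.$$
Since $\omega_t=(1-\beta/N)\omega_{t+1}$ and $n^3V/N\le\varepsilon\Lambda/2$, the last two bounds yield
$$\omega_{t+1}F_{t+1}-\omega_tF_t\ \ge\ \frac1N\Big(\beta\omega_{t+1}W+\lambda_t\cdot(\bar c(I_t)-\bar1)-2\varepsilon\Lambda\Big). \tag{2.4}$$

We have $\sum_t\beta\omega_{t+1}/N=1-(1-\beta/N)^N\ge1-e^{-\beta}$. Apply (2.2) to the prices, with $z=\bar0$ if $s=1$, and otherwise with $z$ equal to $\Lambda$ times the unit vector of the coordinate that defines $s$. This gives
$$\frac1N\sum_t\lambda_t\cdot(\bar c(I_t)-\bar1)\ \ge\ \Lambda(s-1)-\Lambda n\sqrt{d/N}\ \ge\ \Lambda(s-1)-\varepsilon\Lambda.$$
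Summing (2.4), we get $F_N\ge A+\Lambda(s-1)-3\varepsilon\Lambda\ge sA-3\varepsilon\Lambda$. By concavity, the extension at $y$ is at least $(1-\varepsilon)F_N/s\ge A-4\varepsilon\Lambda$. □

**Lemma 2.3.** *If the bound of Lemma 2.2 holds, one execution of Step 3 yields value at least $A-6\varepsilon\Lambda$ with probability at least $\varepsilon\beta/n$.*

*Proof.* The vector $y$ is dominated by an average of independent families, so it lies in the matroid polytope. Items have size at most $\delta$, and $E[c_i(R)]\le1-\varepsilon$. Negative correlation gives $\mathrm{Var}[c_i(R)]\le\delta$ and $E[\sigma(R)^2]\le2d^2$. By Chebyshev's inequality, the event $\mathcal E$ that some budget is exceeded has probability at most $d\delta/\varepsilon^2=\varepsilon^2/(8d^2)$.

Let $q$ be the number of groups, with $q=1$ outside $\mathcal E$. Then $q\le1+2\sigma(R)\mathbf 1_{\mathcal E}$, so the Cauchy–Schwarz inequality gives $E[q]\le1+\varepsilon$. If $Z$ is the value of the best group, then $f(R)\le qZ$.

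Let $z=A-6\varepsilon\Lambda$, which we may assume is positive. Then
$$A-4\varepsilon\Lambda\ \le\ E[f(R)]\ \le\ (1+\varepsilon)z+nV\Pr(Z\ge z).$$
Since $(1+\varepsilon)z\le A-5\varepsilon\Lambda$, the claim follows. □

*Proof of Theorem 2.2.* Every group is an independent family of blocks that respects the budgets, so its union is feasible. The bound on the value follows from Lemmas 2.2 and 2.3 and the repetition in Step 3. The number of steps, samples and oracle calls is polynomial. □

### 2.4 The Pricing Oracle

**Theorem 2.3.** *Suppose every downward path from $v_0$, including $v_0$ itself, has at most $h$ unmarked internal nodes. Then there is an $\alpha_h$-pricing oracle at $v_0$. Its running time is a polynomial in $n$ and $1/\xi$ that does not depend on $h$.*

If $g(U)=0$, return $\emptyset$. Otherwise scale $g$ and $\kappa$ so that $g(U)=1$. Delete the nodes of price above $1$, since a block containing one is worse than the empty block. Marked nodes are additive for $g$, because $g$ is a non-negative combination of functions $f_K$.

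A *profile* $x$ gives, for each internal node $v\in U_{v_0}$, a point $(x_w)_{w\in\mathrm{ch}(v)}$ of the independence polytope of $M_v$.

**The random experiment.** Given $x$, make the following independent choices. For each internal $v$, round its point to an independent set $R_v\subseteq\mathrm{ch}(v)$. For each $w\ne v_0$, draw a bit $b_w$ with mean $x_w$, and a uniform time $\tau_w\in[0,1]$.

From the leaves upward, define the blocks
$$T_v=\{v\}\cup\bigcup_{w\in R_v}T_w ,$$
with $T_v=\{v\}$ at a leaf.

From $v_0$ downward, define a level $h(v)\ge 0$, a weight $\Omega_v$ and a context $K_v$. At $v_0$ they are $h$, $1$ and $\emptyset$. For a child $w$ of a marked node $v$, put $h(w)=h(v)$, $\Omega_w=\Omega_v$ and $K_w=K_v\cup\{v\}$. For a child $w$ of an unmarked node $v$, put
$$h(w)=h(v)-1,\qquad \Omega_w=\Omega_v\,e^{\alpha_{h(w)}(\tau_w-1)},$$
$$K_w=K_v\cup\{v\}\cup\bigcup\{T_{w'}:\ w'\in\mathrm{ch}(v),\ b_{w'}=1,\ \tau_{w'}<\tau_w\}.$$

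The *payoff* of $v$ is
$$\hat u_v=\Omega_v\,g_{K_v}(T_v)-\kappa(T_v).$$
It is defined whether or not $v$ belongs to $T_{v_0}$. We have $|\hat u_v|\le n$ and $\hat u_{v_0}=g(T_{v_0})-\kappa(T_{v_0})$.

**Pricing Procedure**

1. Let $N'=\lceil4n^4/\xi^2\rceil$ and $\eta=1/(n\sqrt{N'})$. Start from the profile $x=0$.
2. Repeat $N'$ times: run the experiment and record $T_{v_0}$. Then, at every internal $v$, replace $(x_w)_{w\in\mathrm{ch}(v)}$ by the projection of $(x_w+\eta\hat u_w)_{w\in\mathrm{ch}(v)}$ onto the polytope of $M_v$.
3. Among $\emptyset$ and the recorded blocks, return one that maximizes $g-\kappa$.

For the analysis, fix a profile $x$ and let $u_v=E[\hat u_v]$.

**Lemma 2.4.** *For every profile $x$ and every non-empty block $\mathcal O$ at $v_0$,*
$$u_{v_0}\ \ge\ \alpha_h\,g(\mathcal O)-\kappa(\mathcal O)-\sum_{v\in\mathcal O}\ \sum_{w\in\mathrm{ch}(v)}\big(\mathbf 1[w\in\mathcal O]-x_w\big)\,u_w .$$

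*Proof.* For $Y\subseteq U_v$ define
$$g^v(Y)=E[\Omega_v\,g_{K_v}(Y)].$$
This function is non-decreasing and submodular, and $g^{v_0}=g$. The pair $(\Omega_v,K_v)$ depends only on $\tau_v$ and on choices made outside $U_v$. It is therefore independent of $R_v$ and of all choices made at proper descendants of $v$. In particular, $u_v=E[g^v(T_v)-\kappa(T_v)]$.

Let $v\in\mathcal O$ be internal, let $w$ range over its children, and let $\beta=\alpha_{h(w)}$. We claim that
$$E[g^v(T_v)]-\alpha_{h(v)}\,g^v(\mathcal O_v)\ \ge\ \sum_wx_w\,E[g^w(T_w)]-\beta\sum_{w\in\mathcal O}g^w(\mathcal O_w). \tag{2.5}$$

Suppose first that $v$ is marked. Additivity gives
$$E[g^v(T_v)]=g^v(\{v\})+\sum_wx_wE[g^w(T_w)],\qquad g^v(\mathcal O_v)=g^v(\{v\})+\sum_{w\in\mathcal O}g^w(\mathcal O_w).$$
Since $\alpha_{h(v)}=\beta\le1$, (2.5) follows.

Now suppose that $v$ is unmarked. For $t\in[0,1]$ let
$$X(t)=\{v\}\cup\bigcup\{T_w:\ b_w=1,\ \tau_w<t\},\qquad X^w(t)=X(t)\setminus U_w,$$
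and put $\phi(t)=E[g^v(X(t))]$ and $\omega(t)=e^{\beta(t-1)}$. Conditioning on $\tau_w$ shows that
$$g^w(Y)=\int_0^1\omega(t)\,E\big[g^v_{X^w(t)}(Y)\big]\,dt. \tag{2.6}$$

The function $G(I)=E[g^v(\{v\}\cup\bigcup_{w\in I}T_w)]$ is submodular on $\mathrm{ch}(v)$, and $\phi(t)$ is its multilinear extension at $tx$. The rounding guarantee gives $E[g^v(T_v)]\ge\phi(1)$. Differentiating the extension gives $\phi'(t)=\sum_wx_wE[g^v_{X^w(t)}(T_w)]$. As $T_w$ is independent of $X^w(t)$, (2.6) yields
$$\int_0^1\omega\,\phi'\,dt=\sum_wx_w\,E[g^w(T_w)]. \tag{2.7}$$

By submodularity and monotonicity,
$$\sum_{w\in\mathcal O}g^v_{X^w(t)}(\mathcal O_w)\ \ge\ g^v_{X(t)}(\mathcal O_v)\ \ge\ g^v(\mathcal O_v)-g^v(X(t)).$$
Take expectations, multiply by $\beta\omega(t)$ and integrate. Since $\beta\int_0^1\omega\,dt=1-e^{-\beta}=\alpha_{h(v)}$, we obtain
$$\beta\int_0^1\omega\,\phi\,dt\ \ge\ \alpha_{h(v)}\,g^v(\mathcal O_v)-\beta\sum_{w\in\mathcal O}g^w(\mathcal O_w). \tag{2.8}$$
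The left sides of (2.7) and (2.8) add up to $\int_0^1(\omega\phi)'\,dt\le\phi(1)$. This proves (2.5).

The prices satisfy
$$E[\kappa(T_v)]-\kappa(\mathcal O_v)=\sum_wx_wE[\kappa(T_w)]-\sum_{w\in\mathcal O}\kappa(\mathcal O_w).$$
Subtract this from (2.5), and write $\Delta_v=u_v-\alpha_{h(v)}g^v(\mathcal O_v)+\kappa(\mathcal O_v)$. The result is
$$\Delta_v\ \ge\ \sum_{w\in\mathrm{ch}(v)\cap\mathcal O}\Delta_w-\sum_{w\in\mathrm{ch}(v)}\big(\mathbf 1[w\in\mathcal O]-x_w\big)u_w .$$
At a leaf of the tree, $\Delta_v=(1-\alpha_{h(v)})g^v(\{v\})\ge0$, so the same inequality holds there. Summing it over $v\in\mathcal O$ proves the lemma. □

*Proof of Theorem 2.3.* Let $\mathcal O$ maximize $\alpha_hg-\kappa$ over the blocks at $v_0$. If it is empty, there is nothing to prove. Otherwise, let $x^s$ and $\hat u^s$ be the profile and the payoffs of round $s$. Apply (2.2) at each internal $v\in\mathcal O$, with $z$ the indicator vector of $\mathcal O\cap\mathrm{ch}(v)$, and add the inequalities:
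$$\sum_{s=1}^{N'}\sum_{v\in\mathcal O}\sum_{w\in\mathrm{ch}(v)}\big(\mathbf 1[w\in\mathcal O]-x^s_w\big)\hat u^s_w\ \le\ \frac n{2\eta}+\frac{\eta N'n^3}2\ =\ n^2\sqrt{N'}.$$

Given the earlier rounds, $x^s$ is fixed, and $\hat u^s$ has the mean $u$ that corresponds to $x^s$. Average Lemma 2.4 over the rounds. It follows that the value $Z\in[0,1]$ of $g-\kappa$ on the output satisfies
$$E[Z]\ \ge\ \alpha_hg(\mathcal O)-\kappa(\mathcal O)-\xi/2 .$$
Since $Z\le1$, we have $\Pr(Z\ge E[Z]-\xi/2)\ge\xi/2$. The best of $O(\xi^{-1}\log\xi^{-1})$ independent runs is the required oracle. □

## 3 Approximation Algorithm for Local Budgets

Now let every internal node $v$, including the root, impose up to $d$ linear packing constraints, with non-negative coefficients, on the selected nodes of its subtree. A block at $v$ must also satisfy the constraints of the nodes in $U_v$. No node is marked. Theorem 2.2 remains valid, since the only operation it performs on a block is to pass to a subset that is closed under parents.

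**Theorem 3.1.** *For fixed $r$, $d$ and $\varepsilon>0$, HLC with local budgets has a randomized polynomial-time $(1-\varepsilon)\alpha_r$-approximation algorithm.*

*Proof.* We use induction on $r$, for all $d$ and $\varepsilon$ at once. The case $r=0$ is trivial. It suffices to obtain the ratio $(1-O(\varepsilon))\alpha_r$.

*Pricing.* Let $w\in U$ and $\beta=(1-\varepsilon)\alpha_{r-1}$, and scale so that $g(U)=1$. Only non-empty blocks $\mathcal O$ with $\kappa(\mathcal O)\le1$ matter. Try each multiple $L\le1+\xi$ of $\xi$. For each one, select $w$ and apply the induction hypothesis to the tree rooted at $w$. Use the objective $g_{\{w\}}$, and the additional constraint that the total price is at most $L$.

When $\kappa(\mathcal O)\le L\le\kappa(\mathcal O)+\xi$, the resulting block has $g-\kappa\ge\beta g(\mathcal O)-\kappa(\mathcal O)-\xi$ with high probability. Returning the best of these blocks and $\emptyset$ gives a $\beta$-pricing oracle.

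*Enumeration.* Contracting a node moves its budgets to the root, so the number of budgets at the root depends on $H$. Define the constants
$$\theta_0=1,\qquad d_j=d\,\lceil1+r/\theta_j\rceil,\qquad\theta_{j+1}=\theta(\varepsilon,d_j)<\theta_j .$$
Let $p$ be as in the proof of Theorem 2.1. Say that $v\in\mathcal O^*$ is in *band $j$* if $\theta_{j+1}\mathrm{OPT}<p(\mathcal O^*_v)\le\theta_j\mathrm{OPT}$. We have $\sum_vp(\mathcal O^*_v)\le r\,\mathrm{OPT}$. Hence some band $j<\lceil r/\varepsilon\rceil$ contributes at most $\varepsilon\,\mathrm{OPT}$ to this sum.

Guess $j$ and the set $H=\{v\in\mathcal O^*:p(\mathcal O_v^*)>\theta_j\mathrm{OPT}\}$, which has at most $r/\theta_j$ nodes. The root of $I_H$ has at most $d_j$ budgets. Discard the maximal subtrees of $\mathcal O^*\setminus H$ whose top node is in band $j$. Every remaining subtree $B$ has $p(B)\le\theta(\varepsilon,d_j)\mathrm{OPT}$.

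The proof of Theorem 2.1 now applies with $d_j$ in place of $d$, and with $W=(1-2\varepsilon)\mathrm{OPT}-f(H)$. Since $1-e^{-\beta}\ge(1-\varepsilon)\alpha_r$, the theorem follows. □

## 4 Hardness of Approximation

### 4.1 Preliminaries

We use the complete $m$-ary tree of depth $r$, an integer $k\le m$, and a parameter $\zeta\in(0,1/4)$. Put
$$\psi(s)=1-e^{-s}+\zeta,\qquad\beta_0=1,\qquad\beta_j=\psi(\beta_{j-1}).$$
Since $1-e^{-s}$ is increasing and 1-Lipschitz for $s\ge0$, we have $\beta_j\le\alpha_j+j\zeta$.

A map $\Psi_v:[0,1]^m\to[0,1]$ with $\Psi_v(0)=0$ at each internal node defines functions
$$F_v(S)=\mathbf 1[v\in S]\ \text{ at leaves},\qquad F_v(S)=\Psi_v\big((F_w(S))_{w\in\mathrm{ch}(v)}\big)\ \text{ otherwise}.$$
The objective is $f=F_\rho$. Call a map $\Psi$ *flat* if $\Psi(p)\le\psi(\frac1k\sum_ip_i)$ for all $p$.

Suppose a map has non-negative partial derivatives, each non-increasing in every variable. Applying it to non-decreasing submodular functions of disjoint sets of elements gives a non-decreasing submodular function. Indeed, a new element raises only one argument, and both the raise and the slope can only shrink as the set grows.

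We next define a cost. Let $\nu_0=0$ and $\nu_j=\beta_{j-1}e^{-\beta_{j-1}}/\beta_j\in(0,1)$. For a non-root node $v$ of height $j$, let
$$D_v(S)=(1-\nu_j)\,\mathbf 1[v\in S]+\frac{\nu_j}k\sum_{w\in\mathrm{ch}(v)}D_w(S),\qquad\text{and let}\quad c(S)=\frac1k\sum_{w\in\mathrm{ch}(\rho)}D_w(S).$$
The function $c$ is linear, the cost of a node is positive and depends only on its level, and a complete $k$-ary subtree costs $1$. We consider three alternative constraints on a closed set $S$:

(a) $c(S)\le1$;

(b) for each $i$, at most $k^i$ nodes of $S$ are at distance $i$ from the root;

(c) every node has at most $k$ children in $S$.

Then (c) implies (b), and (b) implies (a). A complete $k$-ary subtree satisfies all three.

**Lemma 4.1.** *If all maps $\Psi_v$ are flat, then every closed $S$ with $c(S)\le1$ has $f(S)\le\beta_r$.*

*Proof.* We show by induction that $F_v(S)\le\beta_jD_v(S)$ for each non-root $v$ of height $j$. This is clear if $v$ is a leaf or $v\notin S$. Otherwise, let $y=\frac1k\sum_wD_w(S)$. By concavity of $\psi$,
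$$F_v(S)\le\psi(\beta_{j-1}y)\le\beta_j+\beta_{j-1}e^{-\beta_{j-1}}(y-1)=\beta_jD_v(S).$$
At the root, $f(S)\le\psi(\beta_{r-1}c(S))\le\beta_r$. □

To obtain rational costs, round them up by a factor of at most $1+\zeta$, and raise the budget by that factor. The bound becomes $\beta_r+\zeta$. Given $\varepsilon\in(0,1)$, we take a rational $\zeta$ between $\varepsilon\alpha_r/(8r)$ and $\varepsilon\alpha_r/(4r)$. Then $\beta_r+\zeta\le(1+\varepsilon/2)\alpha_r$.

### 4.2 The Value Oracle Model

**Theorem 4.1.** *Fix $r\ge1$ and $\varepsilon\in(0,1)$. Under any one of the constraints (a), (b), (c), a randomized algorithm with expected ratio $(1+\varepsilon)\alpha_r$ needs $\exp(\Omega(n^{1/r}))$ value queries.*

*Proof.* Let $m=\lceil2k\ln(1/\zeta)/\zeta\rceil$. Define $\chi(a)=e^{-a}$ on $[0,\zeta]$ and $\chi(a)=e^{-\zeta}(1+\zeta-a)$ on $[\zeta,1]$. This function is positive, decreasing, convex and differentiable. It satisfies $\chi(a)\le e^{-a}$ and $\chi(1)\le\zeta$.

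For a $k$-subset $J\subseteq[m]$ and $p\in[0,1]^m$, let $a=\frac1k\sum_{i\in J}p_i$ and $b=\frac1k\sum_{i\notin J}p_i$. Put
$$\Psi^J(p)=\min\Big\{1,\frac{1-\chi(a)e^{-b}}{1-\zeta}\Big\},\qquad\Psi^0(p)=\min\Big\{1,\frac{1-e^{-a-b}}{1-\zeta}\Big\}.$$
The map $\Psi^0$ is flat and does not depend on $J$.

Choose an independent uniform $k$-subset $J_v$ at each internal node. Let $f$ be built from the maps $\Psi^{J_v}$, and let $f^0$ be built from $\Psi^0$. The partial derivatives of $1-\chi(a)e^{-b}$ are non-negative and non-increasing. Truncating a non-decreasing submodular function preserves both properties. Hence $f$ is non-decreasing and submodular. It equals $1$ on the complete $k$-ary subtree defined by the sets $J_v$.

Fix $p$. If $a+b\ge\ln(1/\zeta)$, both maps equal $1$. Otherwise $\sum_{i\in J}p_i$ has mean at most $\zeta k/2$ over the random choice of $J$. The Chernoff bound, which holds for sampling without replacement [15], gives $\Pr(a>\zeta)\le e^{-\zeta k/6}$. When $a\le\zeta$, the maps agree.

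For a fixed set $S$, apply this at each internal node, taking for $p$ the values of its children under $f^0$. It follows that $\Pr(f(S)\ne f^0(S))\le ne^{-\zeta k/6}$.

Fix the random bits of an algorithm that makes $q$ queries, and run it on $f^0$. Except with probability $(q+1)ne^{-\zeta k/6}$, the function $f$ agrees with $f^0$ on all its queries and on its output. By Lemma 4.1, its expected value on $f$ is at most
$$(1+\varepsilon/2)\alpha_r+(q+1)\,n\,e^{-\zeta k/6}.$$
The optimum is $1$ and $k=\Theta(n^{1/r})$, so the theorem follows. □

The depth may also grow. For fixed $\varepsilon$ and $k=r^5$, we have $\zeta k=\Omega(r^3)$ and $\log n=\Theta(r\log r)$. So superpolynomially many queries are still needed on a family of instances with $r=\Theta(\log n/\log\log n)$. We do not claim that $\alpha_r$ is optimal for larger depths.

### 4.3 Explicit Objectives

We use Feige's theorem [8] in the form given by Feige, Lovász and Tetali [9]. For every $\zeta>0$ there is a constant $\Delta$ for which the following problem is NP-hard. The input consists of sets $X_1,\dots,X_m\subseteq Z$, each of size $|Z|/k$, with each point in at most $\Delta$ sets. One must distinguish between two cases.

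- **Yes:** some $k$ of the sets partition $Z$.
- **No:** for every $j$, any $j$ sets cover at most $(1-e^{-j/k}+\zeta)|Z|$ points.

The second condition is automatic for $j\ge k\ln(1/\zeta)$.

**Theorem 4.2.** *Fix $r\ge1$ and $\varepsilon\in(0,1)$. Under any one of the constraints (a), (b), (c), it is NP-hard to attain the ratio $(1+\varepsilon)\alpha_r$ for an explicitly given weighted coverage function.*

*Proof.* At every internal node use the map
$$\Psi(p)=\frac1{|Z|}\sum_{z\in Z}\Big(1-\prod_{i:\,z\in X_i}(1-p_i)\Big).$$

Each $F_v$ is the probability of covering a random point, defined recursively. A leaf has a single point, which is covered when the leaf is selected. A point of an internal node consists of a uniform $z\in Z$, together with an independent point of the $i$-th child for each $i$ with $z\in X_i$. It is covered when one of these points is covered. The root has at most $|Z|^{1+\Delta+\dots+\Delta^{r-1}}$ points, so the reduction is polynomial.

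In the Yes case, follow the indices of the partition at every node. This gives a complete $k$-ary subtree of value $1$.

In the No case, $\Psi(p)$ is the expected fraction of $Z$ that is covered when each $X_i$ is taken independently with probability $p_i$. By Jensen's inequality $\Psi$ is flat. By Lemma 4.1, the optimum is at most $(1+\varepsilon/2)\alpha_r$. □

At depth one, a matroid on the elements does not change the threshold [7]. At depth two it does, if it is allowed to cut across subtrees.

**Theorem 4.3.** *Consider trees of depth two in which at most $k$ children of the root may be selected, and the selected leaves must be independent in a partition matroid on all the leaves. For every $\varepsilon>0$, it is NP-hard to attain the ratio $\alpha_3+\varepsilon$, even when $f$ is computable in polynomial time.*

*Proof.* Take the set system and the map $\Psi$ above, with $\zeta<\varepsilon/3$. The root has children $i\in[m]$. Child $i$ has a leaf $(i,j,z)$ for each $j\in[m]$ and $z\in X_i$. The matroid allows at most $k$ leaves with the same $z$. Let
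$$p_{ij}(S)=\frac{|\{z:(i,j,z)\in S\}|}{|X_i|},\qquad F_i(S)=\Psi\big((p_{ij}(S))_j\big),\qquad f(S)=\Psi\big((F_i(S))_i\big).$$
By the observation in Section 4.1, $f$ is non-decreasing and submodular.

In the Yes case, select all leaves whose indices $i$ and $j$ both belong to the partition, together with their parents. This set is feasible and has value $1$.

In the No case, the opened sets cover at most $\beta_1|Z|$ points. So at most $k\beta_1|Z|$ leaves are selected, and $\sum_{i,j}p_{ij}\le k^2\beta_1$. At most $k$ of the $F_i$ are non-zero. Flatness and concavity give $\sum_iF_i\le k\psi(\beta_1)=k\beta_2$. Hence $f\le\beta_3\le\alpha_3+3\zeta$. □
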